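\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Analyzing Approximate Value Iteration with Kronecker's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate value iteration (AVI) with martingale noise and with biased errors of asymptotic size at most $\epsilon$. The main theorem of Ramaswamy and Bhatnagar asserts that AVI is almost surely bounded and converges to a point whose Bellman residual is at most $\epsilon$. We give a short analysis under the same assumptions. Its only probabilistic step is the convergence of one $L^2$-bounded martingale. Kronecker's lemma then shows that the averaged noise is negligible compared with the running maximum of the iterates, and the rest follows from the triangle inequality. We obtain the stability assertion in full, together with the sharp asymptotic distance to the optimal cost-to-go vector. The convergence assertion is false as stated: in a seven-state example, the iterates stay away from all the proposed limits. We prove that it holds on exactly those sample paths along which a weighted average of the errors converges.
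\end{abstract}

\section{Introduction}\label{sec_intro}
Value iteration computes the optimal cost-to-go vector $J^*$ of a Markov decision process as the fixed point of the Bellman operator $T$. In reinforcement learning, $T$ is seldom available exactly. Sampling adds a zero-mean noise to each evaluation, and function approximation adds a bias that need not vanish. One would like to know whether the iterates remain bounded under these perturbations, and where they go. \textit{In this paper we answer both questions from a single formula, which writes each iterate as a weighted average.}

\subsection{The approximate value iteration algorithm}
Ramaswamy and Bhatnagar \cite{RB} consider the recursion
\begin{equation}\label{avi}
J_{n+1}=J_n+a(n)\left[TJ_n-J_n+\epsilon_n+M_{n+1}\right]
\end{equation}
in $\R^d$. Here $T$ is a contraction of modulus $\alpha$, the errors $\epsilon_n$ have asymptotic size at most $\epsilon$, and $M_{n+1}$ is a martingale difference whose variance may grow with $J_n$. Their main theorem \cite[Theorem 2]{RB} makes two assertions:
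\begin{itemize}
\item[\textbf{(S)}] almost surely, the sequence $\{J_n\}$ is bounded;
\item[\textbf{(C)}] almost surely, it converges to a point of $\A:=\{J\mid \nm{TJ-J}\le\epsilon\}$.
\end{itemize}
Their argument constructs a Lyapunov function for a differential inclusion, analyzes a projected copy of \eqref{avi} in Skorohod space, and compares the two recursions.

\subsection{Stability of stochastic approximation algorithms}
The difficulty in (S) is a circularity. The size of the noise is controlled only through the size of the iterates, which is what we are trying to bound. Earlier proofs break the circle by rescaling \cite{Tsi,JJS,BT,BM}, by comparison with a projected scheme \cite{ABB,RB}, or by a smoothed Lyapunov function \cite{CMSS,NNNM}. The closest to ours is that of Tsitsiklis \cite{Tsi}, and we borrow from it the idea of measuring the noise against the running maximum of the iterates.

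Our simplification rests on one observation. \textit{The running maximum is nondecreasing, so it can be made part of the weights in Kronecker's lemma.} The averaged noise is then of smaller order than the running maximum, whether or not the latter is bounded, and (S) follows at once. Section~\ref{sec_lit} compares this with the earlier arguments.

\subsection{Fixed points of the perturbed Bellman operator}
The set $\A$ consists of the fixed points of the set-valued map $J\mapsto TJ+\{e\mid\nm{e}\le\epsilon\}$. \textbf{Assertion (C) is false, so the theorem of \cite{RB} cannot be proved exactly as printed.} In Proposition~\ref{prop_cex} there is no noise and the approximation operator is fixed and continuous, yet the iterates do not converge and have no limit point in $\A$.

With no additional assumption, Theorem~\ref{thm_main} proves (S), shows that $\limsup_n\nm{J_n-J^*}\le\epsilon/(1-\alpha)$, and gives a necessary and sufficient condition for (C). In particular, (C) holds whenever the iterates converge at all. Proposition~\ref{prop_track} recovers the other conclusion reached in the course of the proof in \cite{RB}, that the iterates approach the global attractor of the differential inclusion. We use no result of \cite{RB}.

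\section{Definitions and Notations}\label{sec_def}
\begin{itemize}
\item[] \textbf{[Norms]} Fix $\nu_1,\dots,\nu_d>0$. We write $\nm{x}:=\max_i|x_i|/\nu_i$ for the weighted max-norm and $\nm{x}_2$ for the Euclidean norm. We put $B^\epsilon:=\{e\mid\nm{e}\le\epsilon\}$.

\item[] \textbf{[Average of a sequence]} Given step sizes $a(n)\in[0,1)$, let $p_n:=\prod_{k<n}(1-a(k))^{-1}$, with $p_0=1$. The average of a sequence $\{v_k\}_{k\ge0}$ is
\[
\overline v_n:=\frac1{p_n}\sum_{k<n}p_{k+1}\,a(k)\,v_k .
\]
The averages of $\{TJ_k\}$, $\{\epsilon_k\}$ and $\{M_{k+1}\}$ are denoted by $\overline{TJ}_n$, $\overline\epsilon_n$ and $\overline M_n$.

\item[] \textbf{[Running maximum]} $S_n:=1+\max_{k\le n}\nm{J_k}$.

\item[] \textbf{[Kronecker's lemma]} Let $b_k>0$ be nondecreasing with $b_k\to\infty$, and suppose that $r_n:=\sum_{k\le n}\xi_k$ converges in $\R^d$. Then $b_n^{-1}\sum_{k\le n}b_k\xi_k\to0$. Indeed, summation by parts turns this expression into $r_n-b_n^{-1}\sum_{k<n}(b_{k+1}-b_k)r_k$, and both terms tend to $\lim r_n$.
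\end{itemize}

\section{Assumptions on the algorithm}\label{sec_asmp}
We keep the assumptions of \cite{RB} and their labels.
\begin{itemize}
\item[\textbf{(AV1)}] For some $\alpha\in(0,1)$, $\nm{Tx-Ty}\le\alpha\nm{x-y}$ for all $x,y\in\R^d$.
\item[\textbf{(AV2)}] The fixed point $J^*$ of $T$ is unique, and is globally asymptotically stable for $\dot J=TJ-J$.
\item[\textbf{(AV3)}] For a constant $\epsilon>0$, $\limsup_n\nm{\epsilon_n}\le\epsilon$ almost surely.
\item[\textbf{(AV4)}] The step sizes satisfy $a(n)\ge0$, $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.
\item[\textbf{(AV5)}] $J_n$ and $M_n$ are adapted to a filtration $\{\F_n\}$, each $M_n$ is square integrable, and for a constant $K$,
\[
E[M_{n+1}\mid\F_n]=0,\qquad E\left[\nm{M_{n+1}}_2^2\mid\F_n\right]\le K\left(1+\nm{J_n}_2^2\right).
\]
\end{itemize}
We do not need (AV2), since the existence and uniqueness of $J^*$ follow from (AV1) by Banach's theorem. By (AV4), only finitely many step sizes are at least $1$. Starting the recursion after the last of them preserves the assumptions and changes neither boundedness nor limits. We therefore take $a(n)<1$ for all $n$.

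\section{Analyzing the algorithm}\label{sec_ana}
We need two lemmas. The first is deterministic.

\begin{lemma}\label{lem_avg}
Under (AV4), $p_n\uparrow\infty$, and the following hold for any sequence $\{v_n\}$.
\begin{itemize}
\item[(a)] $\nm{\overline v_{n+1}}\le\max_{k\le n}\nm{v_k}$ and $\limsup_n\nm{\overline v_n}\le\limsup_n\nm{v_n}$. If $v_n\to v$, then $\overline v_n\to v$.
\item[(b)] If $x_{n+1}=(1-a(n))x_n+a(n)v_n$ for all $n$, then $x_n=x_0/p_n+\overline v_n$.
\end{itemize}
\end{lemma}
\begin{proof}
The sequence $p_n$ is nondecreasing and $p_n\ge\exp\sum_{k<n}a(k)\to\infty$. Since $p_{k+1}a(k)=p_{k+1}-p_k$, the weights in $\overline v_n$ are nonnegative and sum to $1-1/p_n$. For fixed $k$, the weight of $v_k$ tends to $0$. This gives (a). For (b), sum the identities $p_{k+1}x_{k+1}-p_kx_k=p_{k+1}a(k)v_k$ over $k<n$.
\end{proof}

\begin{lemma}\label{lem_noise}
Under (AV4) and (AV5), $\overline M_{n+1}/S_n\to0$ almost surely.
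\end{lemma}
\begin{proof}
Let $\xi_k:=a(k)M_{k+1}/S_k$. As $S_k$ is $\F_k$-measurable and $S_k\ge1+\nm{J_k}$, (AV5) and the equivalence of norms give $E[\xi_k\mid\F_k]=0$ and $E\nm{\xi_k}_2^2\le K'a(k)^2$ for a constant $K'$. The partial sums of $\sum_k\xi_k$ thus form an $L^2$-bounded martingale, and converge almost surely. On every sample path, $b_k:=p_{k+1}S_k$ is nondecreasing and tends to infinity. By Kronecker's lemma,
\[
\frac{\overline M_{n+1}}{S_n}=\frac1{b_n}\sum_{k\le n}b_k\,\xi_k\longrightarrow0\quad\text{almost surely.}\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_main}
Under (AV1) and (AV3)--(AV5), the following hold almost surely for the recursion \eqref{avi}.
\begin{itemize}
\item[(i)] $\sup_n\nm{J_n}<\infty$.
\item[(ii)] $\limsup_n\nm{J_n-J^*}\le\epsilon/(1-\alpha)$.
\item[(iii)] $J_n$ converges if and only if $\overline\epsilon_n$ converges. In that case the limit $J_\infty$ satisfies $J_\infty=TJ_\infty+\lim_n\overline\epsilon_n$, and $\nm{TJ_\infty-J_\infty}\le\epsilon$.
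\end{itemize}
\end{theorem}
\begin{proof}
Fix a sample path on which (AV3) and the conclusion of Lemma~\ref{lem_noise} hold. By Lemma~\ref{lem_avg}(b),
\begin{equation}\label{eq_exact}
J_n=J_0/p_n+\overline{TJ}_n+\overline\epsilon_n+\overline M_n .
\end{equation}

\textbf{Stability.} Choose $\beta\in(\alpha,1)$. Lemma~\ref{lem_avg}(a) gives $\nm{\overline{TJ}_{n+1}}\le\nm{T0}+\alpha S_n$ and shows that $\overline\epsilon_n$ is bounded. Lemma~\ref{lem_noise} gives $\nm{\overline M_{n+1}}\le(\beta-\alpha)S_n$ for all but finitely many $n$. By \eqref{eq_exact}, there is a finite $C\ge\nm{J_0}$, depending on the path, such that
\[
\nm{J_{n+1}}\le C+\beta S_n\qquad\text{for all }n\ge0 .
\]
Since $S_n$ is nondecreasing, this implies $S_n\le1+C+\beta S_n$. Hence $S_n\le(1+C)/(1-\beta)$, which is (i).

\textbf{Limits.} Now that $S_n$ is bounded, Lemma~\ref{lem_noise} says that $\overline M_n\to0$, and \eqref{eq_exact} becomes
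\begin{equation}\label{eq_asym}
J_n=\overline{TJ}_n+\overline\epsilon_n+o(1).
\end{equation}
For $e\in\R^d$, let $J^e$ be the fixed point of the contraction $J\mapsto TJ+e$. Subtracting $J^e=TJ^e+e$ from \eqref{eq_asym} shows that $J_n-J^e$ equals the average of $\{TJ_k-TJ^e\}$ plus $\overline\epsilon_n-e+o(1)$. By (AV1) and Lemma~\ref{lem_avg}(a), the finite number $L:=\limsup_n\nm{J_n-J^e}$ satisfies
\[
L\le\alpha L+\limsup_n\nm{\overline\epsilon_n-e}.
\]
The choice $e=0$ gives (ii), because $\limsup_n\nm{\overline\epsilon_n}\le\epsilon$. If $\overline\epsilon_n\to e$, the same inequality gives $J_n\to J^e$, and $\nm{TJ^e-J^e}=\nm{e}\le\epsilon$. Conversely, if $J_n$ converges, then so does $\overline{TJ}_n$, and so does $\overline\epsilon_n$ by \eqref{eq_asym}.
\end{proof}

\begin{remark}
The bound in (ii) is attained when $d=1$, $TJ=\alpha J$ and $\epsilon_n\equiv\epsilon$. It is also the general bound on $\nm{J-J^*}$ for $J\in\A$. So the accuracy promised by (C) is achieved even when (C) fails.
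\end{remark}

\begin{remark}
By (iii), (C) holds whenever the errors $\epsilon_n$ converge. It also holds when $\epsilon_n=ATJ_n-TJ_n$ for a fixed approximation operator $A$ such that $AT$ is a contraction, as for the nonexpansive approximators of Gordon \cite{Gor}. To see this, apply the theorem to $AT$ with zero errors to get convergence, and then apply (iii) to $T$.
\end{remark}

\subsection{A note on norms and step sizes}
The proof works for any norm in which $T$ contracts. The errors may also be measured in a second norm $\nm{\cdot}'$, such as the weighted $p$-norm of \cite[Theorem 3]{RB}. If $\limsup_n\nm{\epsilon_n}'\le\epsilon$, then (AV3) holds with another constant, so Theorem~\ref{thm_main} applies. Lemma~\ref{lem_avg}(a), used for $\nm{\cdot}'$, then shows that $\nm{TJ_\infty-J_\infty}'\le\epsilon$ whenever the limit exists.

The brevity of the proof does not come from updating all states together. Let coordinate $i$ have its own $\F_n$-measurable step size $a_i(n)\in[0,1)$, where almost surely $\sum_na_i(n)=\infty$ and $\sum_na_i(n)^2$ is at most a constant. Define $p_n$ and the averages separately for each coordinate. For the weighted max-norm, both lemmas hold coordinate by coordinate, and the proof of Theorem~\ref{thm_main} is unchanged.

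\subsection{Relation to earlier proofs}\label{sec_lit}
Part (i) is in substance already available from \cite[Theorem 1]{Tsi}; see also \cite[Section 4.3]{BT}. That proof replaces the running maximum by a piecewise constant scale and divides the noise by this scale. It shows that the averages of the rescaled noise, restarted at a late time, are uniformly small. It then assumes unboundedness, selects a time at which the scale is reset, and reaches a contradiction by induction. Convergence takes a further induction over shrinking boxes. Lemma~\ref{lem_noise} estimates the original averaged noise directly, so the auxiliary scale, the restarts and both inductions are not needed.

Chen, Maguluri, Shakkottai and Shanmugam \cite{CMSS} smooth the squared norm by a Moreau envelope and tune the smoothing so that a drift inequality survives. Nguyen, Nguyen, Nguyen and Maguluri \cite{NNNM} combine such inequalities with supermartingale convergence to get almost sure results for unbiased noise. Chandak \cite{Cha} avoids the envelope by subtracting the averaged noise, as Bravo and Cominetti \cite{BC} do for nonexpansive maps. He then obtains mean-square and concentration bounds by induction, for step sizes proportional to $1/(n+h)$. These works give rates or cover other moment conditions, which we do not attempt. For the present question, our argument needs no smoothing, drift inequality or moment bound on the iterates.

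The remaining ingredients are classical. Martingale convergence followed by Kronecker's lemma is the standard proof of the martingale strong law \cite[Chapter 2]{HH}. The radius $\epsilon/(1-\alpha)$ is familiar from approximate value iteration with unit step size \cite{BT}. Criteria like (iii), in terms of weighted averages of the perturbations, appear in the work of Wang, Chong and Kulkarni \cite{WCK}. Our contribution is the use of the weights $p_{k+1}S_k$, which we have not seen in this setting, together with the correction of (C).

\section{The differential inclusion and its equilibria}\label{sec_di}
Nothing in this section is needed for Theorem~\ref{thm_main}. The proof of (C) in \cite{RB} first shows that $J_n$ approaches the global attractor of
\begin{equation}\label{eq_di}
\dot y(t)\in Ty(t)-y(t)+B^\epsilon ,
\end{equation}
and then passes to $\A$, the set of equilibria of \eqref{eq_di}. We show that the first step follows from \eqref{eq_asym} and that the second fails. Let $t_n:=\sum_{k<n}a(k)$.

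\begin{proposition}\label{prop_track}
Under (AV1) and (AV3)--(AV5), almost surely there is a solution $y$ of \eqref{eq_di} with $J_n-y(t_n)\to0$. Consequently, $J_n$ approaches any set that attracts all solutions of \eqref{eq_di}.
\end{proposition}
\begin{proof}
By (AV3), we can choose $e_n\in B^\epsilon$ with $e_n-\epsilon_n\to0$. Set $e(t):=e_n$ on $[t_n,t_{n+1})$. Since $T$ is Lipschitz, the equation $\dot y=Ty-y+e(t)$ with $y(0)=J^*$ has a solution on $[0,\infty)$, and this solves \eqref{eq_di}. We have
\[
y(t)-J^*=\int_0^t\exp(s-t)\left[Ty(s)-TJ^*+e(s)\right]ds .
\]
So $m(t):=\max_{s\le t}\nm{y(s)-J^*}$ satisfies $m(t)\le\alpha m(t)+\epsilon$, and $y$ and $\dot y$ are bounded. Hence $Ty(t)-y(t)$ is Lipschitz in $t$, and $y_n:=y(t_n)$ satisfies
\[
y_{n+1}=(1-a(n))y_n+a(n)\left[Ty_n+e_n+O(a(n))\right].
\]
Lemma~\ref{lem_avg} gives $y_n=\overline{Ty}_n+\overline\epsilon_n+o(1)$. Subtracting this from \eqref{eq_asym}, we find that the finite number $L:=\limsup_n\nm{J_n-y_n}$ satisfies $L\le\alpha L$. Thus $L=0$.
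\end{proof}

For the second step, \cite{RB} invokes a theorem of Aubin and Cellina \cite[Chapter 6]{AC}, by which the limit of a \emph{convergent} solution is an equilibrium. The convergence of the solution is not verified, and solutions of \eqref{eq_di} can rotate forever.

\begin{proposition}\label{prop_cex}
Let $d\ge7$, $\epsilon>0$ and $\alpha:=\cos(2\pi/d)$. There are a $d$-state Markov decision process with discount factor $\alpha$, a continuous $A:\R^d\to\R^d$ with $\nm{Ax-x}_\infty\le\epsilon$ for all $x$, and a vector $J_0$ with the following property. For $\epsilon_n=ATJ_n-TJ_n$, $M_n\equiv0$ and any step sizes in $[0,1)$ satisfying (AV4), assumptions (AV1)--(AV5) hold with $\nm{\cdot}=\nm{\cdot}_\infty$, and
\[
\nm{TJ_n-J_n}_\infty\ge\frac{\epsilon}{\sqrt{2(1-\alpha)}}>\epsilon\qquad\text{for all }n\ge0 .
\]
The sequence $\{J_n\}$ has no limit point in $\A$ and does not converge.
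\end{proposition}
\begin{proof}
Put $\theta:=2\pi/d$ and $\rho:=\epsilon/\sin^2\theta$. The states are $\mathbb Z/d\mathbb Z$. There is one action, which costs nothing and moves $s$ to $s+1$, so that $TJ(s)=\alpha J(s+1)$. Then (AV1) holds with $J^*=0$, and (AV2) holds because all eigenvalues of $T-I$ have negative real part.

For $z\in\mathbb C$, define $u_z\in\R^d$ by $u_z(s):=\mathrm{Re}(z\,e^{is\theta})$. The map $z\mapsto u_z$ is real-linear, and
\[
Tu_z-u_z=u_{\lambda z},\qquad\lambda:=\alpha e^{i\theta}-1=-\sin^2\theta+i\sin\theta\cos\theta,\qquad|\lambda|=\sin\theta .
\]
One of the angles $\arg z+s\theta$ is within $\theta/2$ of $0$ modulo $2\pi$, so $|z|\cos(\theta/2)\le\nm{u_z}_\infty\le|z|$. Also $\nm{u_z}_2^2=d|z|^2/2$. Define
\[
h(J):=\frac{\epsilon J}{\max\{\rho,\ \nm{J}_\infty,\ \sqrt{2/d}\,\nm{J}_2\}},\qquad Ax:=x+h(T^{-1}x).
\]
Then $A$ is continuous, $\epsilon_n=h(J_n)$ and $\nm{h}_\infty\le\epsilon$, so (AV3) holds; (AV5) is trivial. Moreover, $h(u_z)=\epsilon\,u_{z/|z|}$ when $|z|\ge\rho$.

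Start at $J_0:=u_\rho$. If $J_n=u_{z_n}$ with $|z_n|\ge\rho$, then \eqref{avi} gives $J_{n+1}=u_{z_{n+1}}$ with
\[
z_{n+1}=\frac{z_n}{|z_n|}\Big[(1+a(n)\lambda)|z_n|+a(n)\epsilon\Big].
\]
The real part of the bracket is $(1-a(n)\sin^2\theta)|z_n|+a(n)\rho\sin^2\theta\ge\rho$. By induction, $|z_n|\ge\rho$ for all $n$. Therefore
\[
\nm{TJ_n-J_n}_\infty=\nm{u_{\lambda z_n}}_\infty\ge\rho\sin\theta\cos(\theta/2)=\frac{\epsilon}{2\sin(\theta/2)}=\frac{\epsilon}{\sqrt{2(1-\alpha)}} .
\]
This exceeds $\epsilon$, since $\alpha>1/2$ for $d\ge7$. By continuity of $T$, no limit point lies in $\A$. By Theorem~\ref{thm_main}(iii), the sequence cannot converge.
\end{proof}

\begin{remark}
The example works for every $\epsilon>0$, so (C) does not become true for small errors. Letting $d\to\infty$ shows that it also remains false if the $\epsilon$ in the definition of $\A$ is multiplied by any universal constant. Theorem~\ref{thm_main}(ii) does give $\limsup_n\nm{TJ_n-J_n}\le\epsilon(1+\alpha)/(1-\alpha)$ in all cases.
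\end{remark}

\section{Conclusions}
Approximate value iteration can be analyzed with one convergent martingale and Kronecker's lemma. Under the assumptions of \cite{RB}, the iterates are bounded, approach the ball of radius $\epsilon/(1-\alpha)$ around $J^*$, and follow a solution of the associated differential inclusion. They converge to a fixed point of the perturbed Bellman operator exactly when the averaged errors converge, and otherwise they may stay away from all such fixed points. We have not determined the best bound on the asymptotic Bellman residual. For the values of $\alpha$ in Proposition~\ref{prop_cex}, it lies between $\epsilon/\sqrt{2(1-\alpha)}$ and $\epsilon(1+\alpha)/(1-\alpha)$.

\end{document}
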